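# Cost-Balanced Clustering in Fixed Dimension: An ETH-Tight Subexponential Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-balanced (or minimum-load) clustering splits $n$ points into $k$ clusters so that the most expensive cluster is as cheap as possible. The cost of a cluster is the sum of the $p$-th powers of the distances to its center. The known approximation schemes take time exponential in $k$, even in the plane. We determine the optimal dependence on $k$ in every fixed dimension $d\ge2$, assuming the Exponential Time Hypothesis (ETH).

For fixed $d\ge 2$ and $p\ge1$, we give a deterministic $(1+\varepsilon)$-approximation in $\mathbb R^d$ that uses no extra clusters and runs in time

$$2^{\mathsf{poly}(1/\varepsilon)\,k^{1-1/d}}\cdot\mathsf{poly}(n).$$

This covers cost-balanced $k$-means and $k$-median, with free or prescribed candidate centers, and it extends to doubling metrics. Under ETH, no algorithm with running time $2^{o(k^{1-1/d})}\mathsf{poly}(n)$ achieves any constant ratio below $2$. For cost-balanced $k$-means in the plane, we also show that allowing points to be split between clusters helps very little: under ETH, some constant ratio above $1$ cannot be achieved in time $2^{o(\sqrt{k/\log k})}\mathsf{poly}(n)$.

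## 1 Introduction

The $k$-means and $k$-median objectives add up the costs of the clusters, so a good solution may put almost all of its cost in one cluster. When every cluster has its own budget, the largest cost is the relevant quantity. Deshpande, Louis, Patel and Singh [DLPS] study this objective under the name *cost-balanced clustering*.

**Definition 1.1** ($\ell_p$ cost-balanced $k$-clustering). We are given a multiset $X$ of $n$ points, a multiset $F$ of candidate centers in the same metric space, and an integer $k$. A clustering consists of $C\subseteq F$ with $|C|\le k$ and a map $\sigma:X\to C$. Its cost is

$$\max_{c\in C}\ \sum_{x:\,\sigma(x)=c}\mathrm{dist}(x,c)^p .$$

The least possible cost is denoted by $\mathsf{OPT}$. In the *Euclidean* version, $X\subset\mathbb R^d$ and the centers are arbitrary points of $\mathbb R^d$.

The cases $p=2$ and $p=1$ are *cost-balanced $k$-means* and *cost-balanced $k$-median*. The latter is also called minimum-load $k$-facility location. To let a location serve as the center of several clusters, we put $k$ copies of it in $F$. All ratios below refer to the cost itself, not to its $p$-th root.

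The main result of [DLPS] is a Euclidean $(1+\varepsilon)$-approximation for $p\in\{1,2\}$ in time $2^{\mathsf{poly}(k/\varepsilon)}nd$. For ordinary $k$-means and $k$-median, the exponential dependence on $k$ disappears once the dimension is fixed [CKM16, FRS16]. We ask what a fixed dimension buys for the cost-balanced objective.

**Definition 1.2.** A metric space has *dimension at most $d$*, with constant $C_0\ge1$, if for all $0<r\le R$, every ball of radius $R$ contains at most $C_0(R/r)^d$ points with pairwise distances greater than $r$.

Subsets of $d$-dimensional normed spaces and metrics of doubling dimension $d$ have this property, with $C_0$ depending only on $d$.

### 1.1 Our Results

Our main result is an approximation scheme that is subexponential in $k$.

**Theorem 1.3.** *Fix reals $d>1$, $C_0\ge1$ and $p\ge1$. There is a deterministic algorithm that, given $\varepsilon\in(0,1)$ and an instance in which $X\cup F$ is finite and has dimension at most $d$ with constant $C_0$, returns a clustering with at most $k$ centers and cost at most $(1+\varepsilon)\mathsf{OPT}$. It runs in time $2^{\mathsf{poly}(1/\varepsilon)\,k^{1-1/d}}\mathsf{poly}(n+|F|)$.*

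The polynomial in $1/\varepsilon$ depends on $d$, $C_0$ and $p$. We count arithmetic operations on real numbers.

**Corollary 1.4.** *Fix $d\ge2$ and $p\ge1$. The Euclidean version in $\mathbb R^d$ has a deterministic $(1+\varepsilon)$-approximation in time $2^{\mathsf{poly}(1/\varepsilon)\,k^{1-1/d}}\mathsf{poly}(n)$. For $p\in\{1,2\}$ it also has a randomized one, with success probability at least $1/2$, in time $O(nk)+2^{\mathsf{poly}(1/\varepsilon)\,k^{1-1/d}}$.*

For fixed $\varepsilon$, the exponent is optimal up to a constant factor.

**Theorem 1.5.** *Fix an integer $d\ge2$, $p\ge1$ and $\eta\in(0,1)$. Approximating $\ell_p$ cost-balanced $k$-clustering in $\mathbb R^d$ within $2-\eta$ is NP-hard. Under ETH it cannot be done in time $2^{o(k^{1-1/d})}\mathsf{poly}(n)$. Both statements hold for the Euclidean version and for $F=X$.*

The instances behind Theorem 1.5 contain single points that use up the whole budget of a cluster. One might hope for a polynomial-time scheme when every point is negligible, as in quantization. To test this, let a *fractional clustering* split each point among the $k$ centers, with each center paying for its share.

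**Theorem 1.6.** *There is a constant $\varepsilon_0>0$ for which the following holds for Euclidean cost-balanced $k$-means in the plane. Given $T$, it is NP-hard to distinguish instances with $\mathsf{OPT}\le T$ from those in which every fractional clustering costs more than $(1+\varepsilon_0)T$. Under ETH this cannot be done in time $2^{o(\sqrt{k/\log k})}\mathsf{poly}(n)$.*

**Remark 1.7.** The gap in Theorem 1.6 survives when every point is replaced by the same large number of copies. So in the plane, Corollary 1.4 is optimal for $k$-means with negligible points, up to a factor $\sqrt{\log k}$ in the exponent. We do not determine the optimal exponent for the fractional problem when $d\ge3$.

**Organization.** Section 1.3 outlines the proofs. Section 2 derives Theorem 1.3 from a structure theorem, which is proved in Appendices A and B. Section 3 proves Corollary 1.4, and Section 4 proves the lower bounds.

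### 1.2 Related Work

**Cost-Balanced Problems.** Polynomial-time algorithms that open more than $k$ centers appear in [EGK+03, AHL06, GG19, DLPS]. For $p=1$, Ahmadian et al. [ABF+18] give a PTAS on the line and a quasi-polynomial scheme on trees, and they prove APX-hardness in the plane. Herold, Kipouridis and Spoerhase [HKS25] study more general norms of this kind.

The closest algorithms to ours are those of [DLPS] and of Bandyapadhyay et al. [BFG+21]. Both enumerate candidate tuples of centers by the sampling method of [BJK18] and then solve an assignment problem. The second paper also gives a $(3+\varepsilon)$-approximation for $p=1$ in general metrics. These algorithms take time exponential in $k$. We know of no earlier scheme that is subexponential in $k$ in any dimension $d\ge2$.

**Clustering in Fixed Dimension.** Nearly tight bounds for approximating $k$-means and $k$-median are given in [CKSS26]. For $k$-center, Agarwal and Procopiuc [AP02] obtain ratio $1+\varepsilon$ in time $O(n\log k)+(k/\varepsilon)^{O(k^{1-1/d})}$; see [CS22] for lower bounds. In these problems each point goes to its nearest center, which is not true of our problem.

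**Techniques We Build On.** We use net trees [HM06], well-separated pairs [CK95] and heavy cells [FS05]. Routing flow up one tree, across a well-separated pair and down another is used for geometric transportation in [AFP+17]. Our treatment of large and small items follows the scheduling literature [HS87, ST93]. Cutting along a randomly enlarged smallest ball is a standard way to find separators [Har11]. De Berg et al. [BBK+20] obtain ETH-tight algorithms for intersection graphs by giving the parts of a separator logarithmic weights. Our accounting of bits is in that spirit, and Theorem 1.5 starts from one of their lower bounds. The wires in Theorem 1.6 are modeled on planar exact-cover reductions [DF86].

### 1.3 Proof Overview

An optimal cost-balanced clustering need not have a small geometric separator. A location with many points and no center may be served by all $k$ centers, and one center may serve points at many distance scales. We therefore separate a network that encodes the clustering.

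In this network, unserved points move up a net tree, and so does the unused budget of the centers. Budget is exchanged for points along links between nearby nodes of the same level. Each node records only a constant number of totals. We refine the tree only near cells that contain many points for their radius. The resulting network can be built without knowing the solution, and it has separators with $O(k^{1-1/d})$ nodes.

Guessing the totals on a separator exactly would cost $n^{O(k^{1-1/d})}$. Rounding them must be done carefully, because the errors have to be small at *every* center. We choose the precision of a node from two quantities: how much of the optimal solution lies near it, and for how many levels above it this amount fails to double. The errors charged to any one center then form a convergent series (Appendix A). At the same time, a random separator carries only $O(k^{1-1/d}+\log\log n)$ bits in expectation (Appendix B). A dynamic program tries all separators and all short bit strings.

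Theorem 1.5 encodes an independent set as a set of locations that receive no center. For Theorem 1.6 we must also prevent a local overload from being spread thinly over distant clusters. We do this with weights that decay as the inverse square of the distance.

**Notations.** In Section 2 and the appendices, $O(\cdot)$ hides factors polynomial in $1/\varepsilon$, which may depend on $d,C_0,p$. Logarithms are to base 2. We assume $\varepsilon$ is small enough that $\kappa:=(1+\varepsilon)^{p+1}+2\varepsilon\le2$, and we put

$$\Lambda=32/\varepsilon,\qquad D=C_0\Lambda^d,\qquad \Gamma=2(2\Lambda)^p,\qquad \delta=1/\lceil 9D\Gamma/\varepsilon\rceil .$$

## 2 $(1+\varepsilon)$-Approximation in Bounded Dimension

We guess a target cost and scale the distances so that the target is $1$. We delete every candidate center at distance more than $1$ from $X$. If $\mathsf{OPT}\le1$, we will find a clustering of cost at most $\kappa+2\varepsilon$.

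**The tree.** Let $h$ be the least integer with $n2^{-hp}\le\delta$, and let $r_i=2^{i-h}$ for $0\le i\le h$. The nodes of level $0$ are a maximal subset of $X\cup F$ with pairwise distances greater than $r_0$. The nodes of level $i\ge 1$ are copies of a maximal subset of level $i-1$ with pairwise distances greater than $r_i$. Attach each element of $X\cup F$ to a level-$0$ node within distance $r_0$. Attach each node of level $i-1$ to a parent of level $i$ within distance $r_i$. The nodes of level $h$ are the roots.

For a node $v$ of level $i$, write $r_v=r_i$. Let $X_v$ and $F_v$ be the points and candidates below $v$, and let $n_v=|X_v|$. Everything below $v$ is within distance $2r_v$ of it.

**Definition 2.1.** Let $u,v$ be nodes of the same level, possibly equal.

- They are *linked* if $\mathrm{dist}(u,v)\le\Lambda r_v$.
- The node $v$ is *heavy* if $n_vr_v^p>\delta$.
- The node $v$ is *split* if some heavy node of its level is within distance $8\Lambda r_v$.

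Each of these three properties passes to parents, by the triangle inequality. No node of level $0$ is heavy or split. Every root is split, since it is within distance $3$ of a root with a point below it.

The roots and the children of split nodes are *active*. Let $V$ be the set of active nodes. From now on, a *leaf* means an active node that is not split. Each element of $X\cup F$ lies below exactly one leaf. For $v\in V$, let $L(v)$ be the set of active nodes linked to $v$, so $|L(v)|\le D$.

The *price* $\pi(u,v)$ of a link is $(\mathrm{dist}(u,v)+4r_v)^p$, rounded up to a power of $1+\varepsilon$. Thus

$$r_v^p\le\pi(u,v)\le\Gamma r_v^p,\qquad \mathrm{dist}(c,x)^p\le\pi(u,v)\quad\text{for }c\in F_u,\ x\in X_v. \tag{1}$$

A price is *small* if it is at most $\varepsilon^2$. Let $\mathcal P$ be the set of powers of $1+\varepsilon$ in $(\varepsilon^2,2]$, so $|\mathcal P|=O(1)$.

**Labelings.** The label of $v\in V$ consists of the following nonnegative numbers.

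- $z_v$ is the amount of $X_v$ left to be served at higher levels.
- $y_v$ is the divisible budget that centers below $v$ pass upward.
- $b_{v,\pi}$, for $\pi\in\mathcal P$, is the integer number of slots of price $\pi$ that these centers pass upward.
- $t_{uv}$, for $u\in L(v)$, is the amount of $X_v$ that centers below $u$ serve through this link. It must be an integer if $\pi(u,v)\in\mathcal P$, and zero if $\pi(u,v)>2$.

The budget and slots needed at a node $u$ are

$$Y_u=y_u+\sum_{v\in L(u):\ \pi(u,v)\le\varepsilon^2}\pi(u,v)\,t_{uv},\qquad B_{u,\pi}=b_{u,\pi}+\sum_{v\in L(u):\ \pi(u,v)=\pi}t_{uv}.$$

For a leaf $u$, let $m_u$ be the least number of bins of capacity $\kappa$ that hold $B_{u,\pi}$ items of size $\pi$ for every $\pi\in\mathcal P$, together with a divisible amount $Y_u$.

**Definition 2.2.** A labeling is *feasible* if the following constraint holds at each $v\in V$.

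- If $v$ is a leaf, then $z_v+\sum_u t_{uv}\ge n_v$ and $m_v\le|F_v|$.
- If $v$ is split, then, with $w$ ranging over its children,
$$z_v+\sum_u t_{uv}\ge\sum_w z_w,\qquad Y_v\le\sum_w y_w,\qquad B_{v,\pi}\le\sum_w b_{w,\pi}\quad(\pi\in\mathcal P).$$
If $v$ is a root, we also require $z_v=0$.

The *value* of the labeling is the sum of $m_v$ over the leaves.

**Lemma 2.3.** *A feasible labeling of value at most $k$ can be turned, in polynomial time, into a clustering of cost at most $\kappa+2\varepsilon$.*

*Proof.* Open $m_u$ centers in $F_u$ for each leaf $u$. Let each of them own the slots and the budget in one bin.

Process the nodes from the leaves upward. By the constraints, each node $u$ has at least $Y_u$ budget and $B_{u,\pi}$ slots of each price available, all owned by centers below $u$. Use them to pay for the amounts $t_{uv}$, and pass the rest upward. This divides each $t_{uv}$ among open centers in $F_u$. Let $a_{c,\pi}$ be the total share of center $c$ on links of price $\pi$. Then $\sum_\pi\pi a_{c,\pi}\le\kappa$, and $a_{c,\pi}$ is an integer unless $\pi$ is small.

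Next assign the points fractionally, again from the leaves upward. At $v$, send up to $t_{uv}$ of the unassigned part of $X_v$ through each link $(u,v)$. By induction at most $z_v$ remains, so nothing remains at the roots. By (1), this is a fractional assignment of the points $x$ to pairs $(c,\pi)$ with $\mathrm{dist}(x,c)^p\le\pi$, in which $(c,\pi)$ receives at most $a_{c,\pi}$.

By integrality of flows, we can find an integral assignment of the same kind with capacities $\lceil a_{c,\pi}\rceil$. The ceilings cost each center at most the sum of all small prices, which is at most $\varepsilon^2(1+\varepsilon)/\varepsilon\le2\varepsilon$. □

**Lengths and cuts.** We write each entry of the label of $v$ as $a/a'$, as $(a/a')r_v^{-p}$, or as a special symbol standing for $n_v$. The integers $a,a'$ are written in a self-delimiting binary code. Let $\mathrm{len}(v)$ be the number of bits in the label, and let $\mathrm{len}(S)=\sum_{v\in S}\mathrm{len}(v)$. A given set of nodes has at most $2^{W+1}$ labelings of length at most $W$.

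Call $u,v\in V$ *adjacent* if their levels differ by at most one and $\mathrm{dist}(u,v)\le4\Lambda\min(r_u,r_v)$. The constraint at $v$ reads only the labels of $L(v)$ and of the children of $v$. These nodes are pairwise adjacent.

A *cut* is specified by a node $o\in V$, a scale $\rho\in\{r_0,2r_0,4r_0,\dots\}$ and a radius $R$. Put

$$I(o,\rho,R)=\{v\in V: r_v\le\rho,\ \mathrm{dist}(o,v)\le R\}.$$

The *separator* $S$ of the cut consists of the nodes of $I=I(o,\rho,R)$ that have $r_v=\rho$ or are adjacent to a node outside $I$. The two *sides* are $I\setminus S$ and $V\setminus I$. No node of one side is adjacent to a node of the other. All scales $\rho\ge2$ give the same cuts, so there are $O(h|V|^2)$ distinct cuts.

Let $\beta=1/(2C_04^d)$. The following structure theorem is proved in Appendices A and B.

**Theorem 2.4.** *Suppose $\mathsf{OPT}\le1$. Then $|V|=O(kh)$, and there is a feasible labeling of value at most $k$ with the following property. For every probability distribution $\mu$ on $V$, some cut has $\mu$-mass at most $1-\beta$ on each side and a separator of length at most*

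$$W=O\big(k^{1-1/d}+\log(2h)\big).$$

The cuts depend on the unknown labeling, so the algorithm searches for both.

> **Algorithm 1: Cost-Balanced Clustering with a Target**
>
> **Input:** $X$, $F$, $k$, $\varepsilon$ and a target $T>0$.
> **Output:** A clustering of cost at most $(\kappa+2\varepsilon)T$, or failure.
>
> 1. Scale so that $T=1$, and build $V$. Fail if $|V|$ exceeds the bound of Theorem 2.4.
> 2. Search for a feasible labeling of value at most $k$ using Lemma 2.5. Fail if none is found.
> 3. Convert the labeling to a clustering using Lemma 2.3.

**Lemma 2.5.** *If $\mathsf{OPT}\le1$, then given $V$, a feasible labeling of value at most $k$ can be found in time $2^{O(W+\log^2(2kh))}$.*

*Proof.* Let $J=2\lceil\beta^{-1}\ln(2|V|)\rceil$. For $H\subseteq V$, let $\partial H$ be the set of nodes outside $H$ that are adjacent to $H$. A constraint *touches* $H$ if it reads a label in $H$. It then reads only labels in $H\cup\partial H$. Charge $\infty$ for a violated constraint, $m_v$ for a satisfied constraint at a leaf $v$, and $0$ for any other satisfied constraint.

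A *state* is a triple $(H,j,\varphi)$. Here $0\le j\le J$, the set $H$ is an intersection of $j$ sides of cuts, and $\varphi$ is a labeling of $\partial H$ of length at most $3W/\beta$. The initial state is $(V,0,\emptyset)$. A state has value $0$ if $H=\emptyset$, and value $\infty$ if $H\ne\emptyset$ and $j=J$.

For any other state, try every cut, with separator $S$ and sides $A_1,A_2$, and every labeling of $S\cap H$ of length at most $W$. Put $H_l=H\cap A_l$. Then $\partial H_l\subseteq\partial H\cup(S\cap H)$, so these choices label $\partial H_l$. Discard the choice if either boundary labeling is longer than $3W/\beta$. Otherwise add up:

- the values of the two resulting states at depth $j+1$;
- the charges of the constraints that touch $H$ but neither $H_1$ nor $H_2$.

The value of the state is the least such sum. No constraint touches both $H_1$ and $H_2$. Hence a finite value at the initial state is the value of a feasible labeling, which we recover by backtracking.

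We show that the labeling of Theorem 2.4 is among those considered. At even depths, use the cut that the theorem gives for the uniform distribution on $H$. At odd depths, use the distribution on $\partial H$ proportional to $\mathrm{len}$, or any distribution if $\partial H=\emptyset$. Every two steps shrink $|H|$ by a factor $1-\beta$, so all sets are empty by depth $J$. Moreover,

$$\partial H_l\subseteq(\partial H\cap A_l)\cup S .$$

So a boundary length $\ell$ at an even depth becomes at most $\ell+W$, and then at most $(1-\beta)(\ell+W)+W$. By induction the length is at most $2W/\beta$ at even depths and at most $3W/\beta$ at odd depths.

There are $(O(h|V|^2))^{J+1}2^{O(W)}$ pairs of a state and a choice. To evaluate $m_v$, we may assume that there are at most $2k/\varepsilon^2$ items, since otherwise $m_v>k$ and the choice can be discarded. The items have $O(1)$ sizes, so dynamic programming over their multiplicities packs them optimally in time $(2k)^{O(1)}$. Then $m_v$ is the larger of the number of bins used and $\lceil(Y_v+\sum_\pi\pi B_{v,\pi})/\kappa\rceil$. □

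*Proof of Theorem 1.3.* We check directly whether $\mathsf{OPT}=0$. Otherwise $\Delta^p\le\mathsf{OPT}\le n\Delta^p$, where $\Delta$ is the largest distance from a point to its center in an optimal clustering. For every positive distance $\Delta$ between $X$ and $F$, run Algorithm 1 with each target $T=(1+\varepsilon)^j\Delta^p$ in $[\Delta^p,2n\Delta^p]$. Return the best clustering found.

One target lies in $[\mathsf{OPT},(1+\varepsilon)\mathsf{OPT}]$. By Lemmas 2.3 and 2.5, the ratio is at most $(1+\varepsilon)(\kappa+2\varepsilon)$. Dividing $\varepsilon$ by a constant depending on $p$ gives the stated ratio.

**Run-time Analysis:** Since $d>1$, we have $\log^2(2k)=O(k^{1-1/d})$. So Step 2 takes time

$$2^{A(k^{1-1/d}+\log^2(2h))},\qquad A=\mathsf{poly}(1/\varepsilon). \tag{2}$$

Now $A\log^2(2h)\le A^2+\log^4(2h)$. Also $2^{\log^4(2h)}$ is at most an absolute constant times $2^h\le 2n/\delta$. The remaining steps and the number of targets are polynomial. □

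## 3 Centers in Euclidean Space

*Proof of Corollary 1.4.* We build a finite candidate set. Let $O$ be a cluster of diameter $\Delta>0$ with optimal center $c$. Let $\rho^p$ be its cost divided by $|O|$. Then $\Delta/(2n)\le\rho\le\Delta$, and some $x\in O$ is within $\rho$ of $c$. By Minkowski's inequality, moving $c$ by at most $\varepsilon\rho$ multiplies the cost by at most $(1+\varepsilon)^p$.

For every $x\in X$, every interpoint distance $\Delta>0$ and every $\rho'=2^{-j}\Delta$ with $0\le j\le\log(2n)$, take an $(\varepsilon\rho'/2)$-net of the ball of radius $\rho'$ around $x$. Let $F$ contain $k$ copies of each net point and of each point of $X$. One of the radii lies in $[\rho,2\rho)$, so $F$ contains a good center for every cluster. Theorem 1.3 now gives the first statement.

For the second statement, we snap the points to exponential grids as in [HM04]. For $p\in\{1,2\}$, the seeding of Arthur and Vassilvitskii [AV07] takes time $O(nk)$. It returns a set $C'$ of $k$ centers for which $\Phi=\sum_x\mathrm{dist}(x,C')^p$ has expectation at most $16(\ln k+2)$ times the least possible sum. That sum is at most $k\,\mathsf{OPT}$. Hence $\Phi\le64k^2\mathsf{OPT}$ with probability at least $1/2$. If $\Phi=0$ we are done.

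Put $\xi=\varepsilon/(128k^2)$. Using $O(\log n)$ grids of doubling spacing around each center in $C'$, move every point $x$ by at most $\xi\max\{\mathrm{dist}(x,C'),(\Phi/n)^{1/p}\}$. This leaves $m=O(k\xi^{-d}\log n)$ distinct locations. The $p$-th powers of the displacements sum to at most $2\xi^p\Phi\le\varepsilon^p\mathsf{OPT}$. So the $p$-th root of the cost of any cluster changes by at most $\varepsilon\,\mathsf{OPT}^{1/p}$.

Run the deterministic algorithm, storing coincident points with multiplicities. Apart from writing the output, its time is (2) multiplied by $\mathsf{poly}(m)$. The inequality $ab\le a^2+b^2$ separates the factors that depend on $n$ from the rest, and gives the bound $O(n)+2^{\mathsf{poly}(1/\varepsilon)k^{1-1/d}}$. □

## 4 Lower Bounds

### 4.1 Ratio Below Two

The *augmented grid* has vertex set $\mathbb Z^d$. It joins $v$ to $v+e_i$ for each $i$, and to $v+e_1+e_2$. We use the following result, which [BBK+20] states for the equivalent problem Vertex Cover.

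**Theorem 4.1** ([BBK+20]). *Fix $d\ge2$. Independent Set on $N$-vertex induced subgraphs of the augmented grid is NP-hard, and under ETH it has no $2^{o(N^{1-1/d})}$-time algorithm.*

*Proof of Theorem 1.5.* We first redraw such a graph along grid lines. Represent $v$ by the segment from $6v$ to $6v+2e_1$. Draw its edges as follows, listing the first two coordinates relative to $6v$:

- to $v+e_1$: $(2,0),(2,-1),(4,-1),(4,1),(6,1),(6,0)$;
- to $v+e_1+e_2$: $(2,0),(3,0),(3,2),(5,2),(5,6),(6,6)$;
- to $v+e_2$: $(2,0),(2,2),(0,2),(0,6)$;
- to $v+e_i$ with $i\ge3$: the segment from $6v$ to $6v+6e_i$.

These paths have disjoint interiors. Scale the drawing by $2M$, for a large constant $M$. Divide each former unit segment into $M$ or $M+1$ equal edges. Make these choices so that each original edge becomes a path with an odd number of edges, and each vertex segment becomes a path with an even number. Call the resulting graph $G$.

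Replacing an edge by a path with $2j+1$ edges raises the independence number by exactly $j$. So does splitting a vertex into the two ends of a path with $2j$ edges. Thus it suffices to decide whether $G$ has an independent set of a given size $m$.

The graph $G$ has size $O(N)$ and no isolated vertices. Put $\theta=M/(M+1)$. Distinct vertices are at distance at least $2\theta$, and distinct edge midpoints are at distance at least $\theta$. A midpoint is at distance between $\theta$ and $1$ from the ends of its edge, and at least $2\theta$ from every other vertex.

Let $k=|E(G)|+|V(G)|-m$ and $\tau=1/M$. Place $\deg(v)$ points at each vertex $v$, and $\lceil 3k/\tau^p\rceil$ points at each midpoint. Then $k=O(N)$ and $n=O(N^2)$.

Suppose $G$ has an independent set of size $m$. Open centers at all midpoints and at all vertices outside this set. Each vertex of the set sends one point to each incident midpoint. The cost is at most $1$.

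Conversely, consider a clustering with arbitrary centers and cost less than $2(\theta-\tau)^p$. Its total cost is below $2k$, so every midpoint has a center within distance $\tau$. Choose one such center for each midpoint and call it *pinned*. The pinned centers are distinct.

A pinned center can take at most one of the points placed at vertices. That point must come from an end of its edge, because $(2\theta-\tau)^p\ge2(\theta-\tau)^p$. No center can take points from two different vertices, since by convexity this costs at least $2\theta^p$. There are at most $|V(G)|-m$ unpinned centers, so at least $m$ vertices are served entirely by pinned ones. Each of these vertices uses the pinned centers of all its edges. Hence they form an independent set.

For large $M$ we have $2(\theta-\tau)^p>2-\eta$, and Theorem 4.1 completes the proof. □

### 4.2 Fractional Clusterings

*Proof of Theorem 1.6.* We reduce from Exact Cover by 3-Sets with $N$ sets, where every element lies in some set. This problem contains 3-Dimensional Matching, so it is NP-hard and has no $2^{o(N)}$-time algorithm under ETH [JLL16].

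**An orientation problem.** Consider graphs with two kinds of nodes, *plain* and *triple*, in which triple nodes have degree 3. An orientation is *valid* if each plain node has in-degree 1 and each triple node has in-degree 0 or 3.

Represent each element by a horizontal path of plain nodes, one for each set that contains it. Represent each set by a triple node below all these paths, joined to its three plain nodes along three private columns. A path can be oriented validly exactly when one of its outside edges points into it. So valid orientations correspond to exact covers, with the chosen sets as the sources. The drawing fits in an $O(N)\times O(N)$ grid.

Replace each crossing by a square. It has triple nodes at its corners, and plain nodes at its center and at the midpoints of its sides. Join each corner to the center and to the two neighboring midpoints. Attach the four loose edge ends to the midpoints. In a valid orientation exactly one corner is a source. The outside edges then leave the square at that corner's two sides and enter at the other two. So the square simulates two independent crossing edges. It is planar with degrees at most 4, so after refining the grid by a constant factor we obtain a crossing-free drawing along grid lines.

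**The points.** Scale the drawing by $M=\max\{M_0,\lceil\log N\rceil\}$, where $M_0\ge100$ is a constant fixed below. A *single site* holds one point, and a *double site* holds two coincident points.

- Put a single site at each plain node.
- At each triple node, put a single site on each of its three edges, at distance $1/2$ from the node.
- Along each edge, between its two end sites, put sites in the order double, single, …, double. Put a site at every bend, and keep all gaps in $[1,1+3/M]$.

The last step is possible because each straight piece can be divided into either an even or an odd number of such gaps.

A *tile* is a double site together with a neighboring single site, or the three sites of a triple node. In a partition of $X$ into tiles, the double sites of an edge use exactly one of its two end sites, and either end is possible. Orient the edge toward that end. This shows that $X$ can be partitioned into tiles exactly when a valid orientation exists. We may therefore assume that 3 divides $n$. Set $k=n/3=O(N^2\log N)$.

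We need three elementary facts. Here the cost of a triple of points is taken about its centroid.

1. A tile costs between $2/3$ and $\frac23(1+3/M)^2$. Any other triple contains two points at distance at least $\sqrt2$, so it costs at least $1$.
2. The centroid of a tile is within $\frac23(1+3/M)$ of the tile's points, and at distance at least $\sqrt{10}/3$ from all other points. So a center within $1/50$ of this centroid has squared distance at most $1/2$ to the former and at least $1$ to the latter.
3. A disk of radius $R\ge1$ contains $O(R+R^2/M)$ points, and $X$ has diameter $O(MN)$. Summing over dyadic radii and using $M\ge\log N$ gives an absolute constant $C_1$ with $\sum_{x\in X}(1+\|x-u\|/10)^{-2}\le C_1$ for all $u\in X$.

Put $\alpha=10^{-3}$ and $\gamma=\min\{10^{-4},\alpha/(4C_1)\}$. Choose $M_0$ so that every tile costs at most $T=2/3+\gamma/2$. A partition into tiles then gives $\mathsf{OPT}\le T$. It remains to show that a fractional clustering of cost at most $2/3+\gamma$ yields such a partition.

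**Soundness.** Let $a_{cx}$ be the share of point $x$ taken by center $c$. Adding empty clusters if needed, assume that there are exactly $k$ centers. Call $c$ *full* if $\sum_xa_{cx}>3-\alpha$.

For a full center $c$, let $K_c$ be its three nearest points and let $g=\sum_{x\in K_c}\|x-c\|^2$. The cheapest way to take mass $3-\alpha$ is to take the nearest points first. So $(1-\alpha)g\le2/3+\gamma$, which gives $g<2/3+3/50^2$. The number $g$ equals the cost of $K_c$ plus three times the squared distance from $c$ to its centroid. By Fact 1, $K_c$ is a tile and $c$ is within $1/50$ of its centroid.

Let $f_c=\sum_{x\in K_c}(1-a_{cx})$. Fact 2 and $g\ge2/3$ give

$$\sum_{x\notin K_c}a_{cx}\ \le\ \sum_{x\notin K_c}a_{cx}\|x-c\|^2\ \le\ \gamma+f_c/2. \tag{3}$$

The left side exceeds $f_c-\alpha$, so $f_c<2(\alpha+\gamma)<1/2$. Hence the tiles of the full centers are disjoint.

Let $b$ be the number of centers that are not full, and let $U$ be the set of points outside these tiles. Then $|U|=3b$. Suppose $b>0$, and define

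$$w(z)=\big(1+\mathrm{dist}(z,U)/10\big)^{-2}.$$

For a set of points, let $w$ denote the sum over the set. The triangle inequality gives $w(z)\le(1+\|z-z'\|/10)^2w(z')$. So for a full center $c$, we have $w(x)\ge w(c)/1.21$ when $x\in K_c$, and $w(x)\le1.21\|x-c\|^2w(c)$ otherwise. By (3),

$$\sum_xa_{cx}w(x)\le w(K_c)-\frac{f_c\,w(c)}{1.21}+1.21\Big(\gamma+\frac{f_c}2\Big)w(c)\le(1+\gamma)\,w(K_c).$$

For every other center this sum is at most $3-\alpha$. Adding over all centers gives

$$3b+w(X\setminus U)\le(3-\alpha)b+(1+\gamma)\,w(X\setminus U).$$

Thus $\alpha b\le\gamma\,w(X)$. Fact 3 gives $w(X)\le3C_1b$, contradicting the choice of $\gamma$. So $b=0$, and the tiles partition $X$.

Finally, $\sqrt{k/\log k}=O(N)$, which gives the time bound. □

## A Finding a Labeling with Few Bits

This appendix and the next prove Theorem 2.4. Fix a clustering $(C,\sigma)$ of cost at most $1$ in which every center serves a point. Call a node $u$ *occupied* if $F_u\cap C\ne\emptyset$.

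**Routing the points.** For $x\in X$, let $i(x)$ be the lowest level at which the ancestors of $\sigma(x)$ and of $x$ are active and linked. This level exists, because their roots are within distance $5$. We route $x$ through this link and denote its price by $\pi(x)$.

**Lemma A.1.** *For every $c\in C$, we have $\sum_{x:\sigma(x)=c}\pi(x)\le\kappa-\varepsilon$.*

*Proof.* Let $\sigma(x)=c$, $i=i(x)$ and $r=r_i$. Let $u$ and $v$ be the level-$i$ ancestors of $c$ and $x$.

**Case 1: both $u$ and $v$ are split.** The ancestors at level $i-1$ are active, so they are not linked. Hence $\mathrm{dist}(x,c)\ge(\Lambda/2-2)r\ge\Lambda r/4$, and

$$\mathrm{dist}(u,v)+4r\le\mathrm{dist}(x,c)+8r\le(1+\varepsilon)\,\mathrm{dist}(x,c).$$

The points in this case have total price at most $(1+\varepsilon)^{p+1}$.

**Case 2: $u$ or $v$ is a leaf.** Then $v$ is not heavy, since otherwise both nodes would be split. Let $j$ be the level of the leaf above $c$. We claim that $j\le i\le j+2$.

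The first inequality holds because $u$ is active. Suppose $i\ge j+3$. Then $u$ is split, and so is the ancestor of $c$ at level $i-2$. That ancestor is within $2\Lambda r$ of a heavy node of level $i-2$. The level-$i$ ancestor of this heavy node is heavy, and it is within $(3\Lambda+4)r\le8\Lambda r$ of $v$. So $v$ is split too, a contradiction.

For a given $c$, this case therefore involves at most $3D$ nodes $v$. By (1), each contributes at most $n_v\Gamma r_v^p\le\Gamma\delta$. The total is at most $3D\Gamma\delta\le\varepsilon$. □

The routing defines an exact labeling, which we mark with stars. Let $u,v$ be active nodes of level $i$.

- $t^*_{uv}$ counts the points routed through $(u,v)$.
- $z^*_v$ counts the points $x\in X_v$ with $i(x)>i$.
- Among the points with $\sigma(x)\in F_u$ and $i(x)>i$, the number $y^*_u$ is the sum of the small prices, and $b^*_{u,\pi}$ counts those of price $\pi$.

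At split nodes, all inequalities of Definition 2.2 hold with equality. At a leaf $v$, we have $z^*_v+\sum_ut^*_{uv}=n_v$. By Lemma A.1, the requirements $Y^*_u$ and $B^*_{u,\pi}$ of any $u\in V$ fit into $|F_u\cap C|$ bins of capacity $\kappa-\varepsilon$.

**Choosing the precision.** Let $\zeta$ be the measure that puts mass $1$ on each center in $C$ and mass $\mathrm{dist}(x,\sigma(x))^p$ on each point $x$. Its total mass is at most $2k$. For $v\in V$, define

$$N_v=\zeta\big(\mathrm{Ball}(v,20\Lambda r_v)\big)/\delta .$$

The ball of a node is contained in the ball of its parent. Each point lies in $O(1)$ balls of any one level. Therefore

$$\sum_{v\in V\text{ of level }i}N_v=O(k)\qquad\text{for every }i. \tag{4}$$

**Lemma A.2.** *Every $v\in V$ satisfies $N_v\ge1$ and $z^*_vr_v^p\le N_v$.*

*Proof.* Either $v$ or its parent is split. So there is a heavy node $w$ with $r_w\le2r_v$ and $\mathrm{dist}(v,w)\le(16\Lambda+2)r_v$. The ball of $v$ contains $\mathrm{Ball}(w,3r_w)$. If the latter contains a center, its mass is at least $1$. Otherwise each point of $X_w$ has mass at least $r_w^p$, for a total above $\delta$. In both cases $N_v\ge1$.

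If $v$ is not heavy, then $z^*_vr_v^p\le\delta\le N_v$. If $v$ is heavy, all nodes linked to $v$ are split, and hence active. So for each point $x$ counted by $z^*_v$, the ancestor of $\sigma(x)$ at the level of $v$ is not linked to $v$. This gives $\mathrm{dist}(x,\sigma(x))\ge(\Lambda-4)r_v\ge r_v$, and so $z^*_vr_v^p\le\delta N_v$. □

By (4) and Lemma A.2, every level has $O(k)$ active nodes. This proves $|V|=O(kh)$.

Let $\lambda_v=1+\lfloor\log N_v\rfloor$. This number does not decrease toward the root. Let $s_v$ be the number of ancestors $a$ of $v$, including $v$, with $\lambda_a=\lambda_v$. The *precision* of $v$ is

$$q_v=\frac{\delta}{\lambda_v^2s_v^2}.$$

The pairs $(\lambda_v,s_v)$ along a path to a root are distinct. So along every such path,

$$\sum_v q_v\le\delta\Big(\sum_{j\ge1}j^{-2}\Big)^2<3\delta. \tag{5}$$

**Lemma A.3.** *There is a feasible labeling of value at most $k$ in which every $v\in V$ satisfies*

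$$\mathrm{len}(v)=O\Big(\sum_{u\in L(v)}(\lambda_u+\log s_u)\Big).$$

*Proof.* Keep $b=b^*$. We set $z_v$ and the entries $t_{uv}$ according to three cases.

(i) *No node of $L(v)$ is occupied.* Links pass to parents, so no point of $X_v$ is routed at or below the level of $v$. Thus $z^*_v=n_v$ and all $t^*_{uv}$ are zero. Keep these values, using the special symbol for $z_v$.

(ii) *Some node of $L(v)$ is occupied, and $\Gamma r_v^p>\varepsilon^2$.* Keep the integers $z^*_v$ and $t^*_{uv}$. In this case $r_v^{-p}=O(1)$.

(iii) *Some $u_0\in L(v)$ is occupied, and $\Gamma r_v^p\le\varepsilon^2$.* All links at $v$ have small prices. Round each $t^*_{uv}$ up to a multiple of $q_ur_v^{-p}$. Round $z^*_v$ down to a multiple of $q_{u_0}r_v^{-p}$, and add one more $q_{u_0}r_v^{-p}$ to $t_{u_0v}$.

In every case $z_v\le z^*_v$ and $z_v+\sum_ut_{uv}\ge z^*_v+\sum_ut^*_{uv}$. So the constraints involving $z$ hold. The numbers $B_{u,\pi}$ are unchanged. By (1), the changes in $t$ raise $Y_u$ by at most $2D\Gamma q_u$, and they raise it only when $u$ is occupied.

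We now set $y$ from the roots downward, starting with $y=0$ at the roots. Suppose $y_u$ is fixed, and let $e_u=Y_u-Y^*_u\ge 0$. If $u$ is split and occupied, choose one occupied child $w$, and let $y_w$ be $y^*_w+e_u$ rounded up to a multiple of $q_w$. For every other child $w$ of a split node, let $y_w$ be $y^*_w$ rounded up to a multiple of $q_w$.

Unoccupied nodes keep $Y_u=0$. The constraint $Y_u\le\sum_wy_w$ holds at every split node. A child $w$ of $u$ satisfies $e_w\le e_u+3D\Gamma q_w$. By (5), every node has

$$e_u\le9D\Gamma\delta\le\varepsilon .$$

At an occupied leaf, put this excess into one of the bins of the exact labeling. This shows $m_u\le|F_u\cap C|$. So the labeling is feasible and has value at most $k$.

It remains to bound the lengths. The total requirement at $u$ is at most $\kappa|F_u\cap C|\le2N_u$. Together with (1) and Lemma A.2, this gives

$$y_u\le2N_u,\qquad b_{u,\pi}\le2N_u/\varepsilon^2,\qquad t_{uv}r_v^p\le2N_u,\qquad z_vr_v^p\le N_v .$$

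Apart from the special symbol and an optional factor $r_v^{-p}$, each entry of the label of $v$ therefore has the following form for some $u\in L(v)$. It has size $O(N_u)$, and it is an integer or a multiple of $q_u$. Such an entry takes $O(\lambda_u+\log s_u)$ bits, and a label has $O(1)$ entries. □

## B Finding Cheap Separators

*Proof of Theorem 2.4.* Take the labeling of Lemma A.3 and a distribution $\mu$ on $V$. Let $\rho$ be the smallest scale for which some $o\in V$ has $\mu(I(o,\rho,\rho))>\beta$. Choose $R$ uniformly from $[\rho,2\rho]$. Let $S$ be the separator of the cut $(o,\rho,R)$.

**Balance.** The outer side has mass less than $1-\beta$. Every node of the inner side has $r_v\le\rho/2$ and lies within $2\rho$ of $o$. By Definition 1.2, the inner side is covered by at most $C_04^d$ sets $I(o',\rho/2,\rho/2)$ with $o'\in V$. Each has mass at most $\beta$, by the choice of $\rho$. So the inner side has mass at most $1/2\le1-\beta$.

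**Expected length.** Consider a node $v$ with $r_v=2^{-i}\rho$. If $i\ge1$, every node adjacent to $v$ has radius at most $\rho$. So $v\in S$ requires

$$R-4\Lambda r_v<\mathrm{dist}(o,v)\le R .$$

Hence $\Pr[v\in S]\le4\Lambda2^{-i}$. This bound also holds for $i=0$.

Let $V_i$ be the set of active nodes of radius $2^{-i}\rho$ within distance $2\Lambda\rho$ of $o$. It contains $L(v)$ for every node $v$ of this radius that can belong to $S$. Each node is linked to at most $D$ nodes, so Lemma A.3 gives

$$\mathbb E[\mathrm{len}(S)]=O\Big(\sum_{i\ge0}2^{-i}\sum_{u\in V_i}(\lambda_u+\log s_u)\Big). \tag{6}$$

Put $M_i=\min\{2^{id},k\}$. Every level has $O(k)$ active nodes. Together with Definition 1.2, this shows that there are $O(M_i)$ active nodes of radius $2^{-i}\rho$ within $3\Lambda\rho$ of $o$.

*The terms $\lambda_u$.* Since $\log a\le a$, we have $\log N_u\le\log(k/M_i)+N_uM_i/k$. By (4),

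$$\sum_{u\in V_i}\lambda_u=O\big(M_i\log(2k/M_i)\big). \tag{7}$$

*The terms $\log s_u$.* Fix $0\le s\le i$, and let $u\in V_i$ have $s_u>s$. The ancestor $a$ of $u$ that is $s$ levels higher has $\lambda_a=\lambda_u$, so $N_u>N_a/2$. The balls of the descendants of $a$ at any one level lie inside the ball of $a$ and overlap $O(1)$ times. So each $a$ accounts for $O(1)$ such nodes $u$. The node $a$ has radius $2^{-(i-s)}\rho$ and lies within $3\Lambda\rho$ of $o$. Therefore

$$|\{u\in V_i:s_u>s\}|=O(M_{i-s}).$$

In particular, only $O(1)$ nodes of $V_i$ have $s_u>i$. For these we use $s_u\le h+1$. For the others we use $\log s_u\le s_u$ and sum the last display over $s$. This gives

$$\sum_{u\in V_i}\log s_u=O\Big(\log(2h)+\sum_{j\le i}M_j\Big). \tag{8}$$

Substitute (7) and (8) into (6). Since $\sum_i2^{-i}\sum_{j\le i}M_j=2\sum_j2^{-j}M_j$, we obtain

$$\mathbb E[\mathrm{len}(S)]=O\Big(\log(2h)+\sum_{i:\,2^{id}\le k}2^{i(d-1)}\log\frac{2k}{2^{id}}+\sum_{i:\,2^{id}>k}2^{-i}k\Big).$$

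The second sum is $O(k^{1-1/d})$. In the first sum, the term $j$ places before the last is $O\big(k^{1-1/d}(j+1)2^{-j(d-1)}\big)$. As $d>1$, this sum is also $O(k^{1-1/d})$. So some radius $R$ gives $\mathrm{len}(S)=O(k^{1-1/d}+\log(2h))$. □

## References

[ABF+18] S. Ahmadian, B. Behsaz, Z. Friggstad, A. Jorati, M. R. Salavatipour, and C. Swamy, *Approximation algorithms for minimum-load k-facility location*, ACM Trans. Algorithms 14 (2018).

[AFP+17] P. K. Agarwal, K. Fox, D. Panigrahi, K. R. Varadarajan, and A. Xiao, *Faster algorithms for the geometric transportation problem*, SoCG 2017.

[AHL06] E. M. Arkin, R. Hassin, and A. Levin, *Approximations for minimum and min-max vehicle routing problems*, J. Algorithms 59 (2006).

[AP02] P. K. Agarwal and C. M. Procopiuc, *Exact and approximation algorithms for clustering*, Algorithmica 33 (2002).

[AV07] D. Arthur and S. Vassilvitskii, *k-means++: The advantages of careful seeding*, SODA 2007.

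[BBK+20] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden, *A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs*, SIAM J. Comput. 49 (2020).

[BFG+21] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, N. Purohit, and K. Simonov, *FPT approximation for fair minimum-load clustering*, arXiv:2107.09481.

[BJK18] A. Bhattacharya, R. Jaiswal, and A. Kumar, *Faster algorithms for the constrained k-means problem*, Theory Comput. Syst. 62 (2018).

[CK95] P. B. Callahan and S. R. Kosaraju, *A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields*, J. ACM 42 (1995).

[CKM16] V. Cohen-Addad, P. N. Klein, and C. Mathieu, *Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics*, FOCS 2016.

[CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn, *Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces*, arXiv:2603.09846.

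[CS22] R. Chitnis and N. Saurabh, *Tight lower bounds for approximate & exact k-center in $\mathbb R^d$*, SoCG 2022.

[DF86] M. E. Dyer and A. M. Frieze, *Planar 3DM is NP-complete*, J. Algorithms 7 (1986).

[DLPS] A. Deshpande, A. Louis, D. Patel, and A. V. Singh, *Approximation algorithms for cost-balanced clustering*, manuscript.

[EGK+03] G. Even, N. Garg, J. Könemann, R. Ravi, and A. Sinha, *Covering graphs using trees and stars*, APPROX 2003.

[FRS16] Z. Friggstad, M. Rezapour, and M. R. Salavatipour, *Local search yields a PTAS for k-means in doubling metrics*, FOCS 2016.

[FS05] G. Frahling and C. Sohler, *Coresets in dynamic geometric data streams*, STOC 2005.

[GG19] B. Gamlath and V. Grinberg, *Approximating star cover problems*, arXiv:1912.01195.

[Har11] S. Har-Peled, *A simple proof of the existence of a planar separator*, arXiv:1105.0103.

[HKS25] M. G. Herold, E. Kipouridis, and J. Spoerhase, *A broader view on clustering under cluster-aware norm objectives*, arXiv:2512.06211.

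[HM04] S. Har-Peled and S. Mazumdar, *On coresets for k-means and k-median clustering*, STOC 2004.

[HM06] S. Har-Peled and M. Mendel, *Fast construction of nets in low-dimensional metrics and their applications*, SIAM J. Comput. 35 (2006).

[HS87] D. S. Hochbaum and D. B. Shmoys, *Using dual approximation algorithms for scheduling problems: theoretical and practical results*, J. ACM 34 (1987).

[JLL16] K. Jansen, F. Land, and K. Land, *Bounding the running time of algorithms for scheduling and packing problems*, SIAM J. Discrete Math. 30 (2016).

[ST93] D. B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem*, Math. Program. 62 (1993).
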